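# Stability and spurious attractor of the homographic scheme for Riccati equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The homographic scheme of Dubois and Saïdi advances the matrix Riccati equation by solving one Lyapunov equation per time step. We ask whether, when it keeps its iterates positive, it must also bring them to the solution of the algebraic Riccati equation. We assume a stabilizable system and a positive definite state weight.

We first determine exactly when the scheme preserves the positive cone. The condition originally proposed is insufficient, even from zero initial datum. Whenever the cone is preserved, the algebraic solution is locally exponentially stable, however large the step, and the cone contains no other fixed point and no orbit of period two. We prove convergence under explicit restrictions on the parameters, and without restriction for self-adjoint dissipative systems with a definite quadratic term. In general the answer is no: in dimension four, a strictly dissipative system can have a spurious attractor made of two closed curves of positive definite matrices.

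**Keywords**: Riccati equation, linearly implicit scheme, positivity, spurious solutions.

**AMS classification**: 65L20, 65P40, 15A24, 49N10.

**Contents**

1) Introduction
2) Positivity
3) Stability and convergence
4) Spurious attractor
5) Conclusion
6) References

## 1) Introduction.

• Consider the system $dy/dt=Ay+Bv$ in $\mathbb R^n$, with a quadratic cost of state weight $Q$, control weight $R$ and terminal weight $D$. Its optimal feedback is obtained from the Riccati equation

$$\frac{dX}{dt}=Q+A^tX+XA-XKX,\qquad X(0)=D,\qquad K=BR^{-1}B^t. \tag{1.1}$$

For symmetric matrices, $X\ge0$ means positive semidefinite and $X>0$ means positive definite. We assume throughout that

$$K\ge0,\qquad Q>0,\qquad (A,K)\ \text{is stabilizable}. \tag{1.2}$$

The algebraic Riccati equation

$$Q+A^tX+XA-XKX=0 \tag{1.3}$$

then has exactly one solution $X_\infty\ge0$. It is positive definite, and $X(t)\to X_\infty$ for every $D\ge0$ (see [KS72]).

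• Standard integrators need not preserve positivity or monotonicity; see Dieci and Eirola [DE94], [DE96]. Dubois and Saïdi [DS2k], [DS11] introduced a *homographic scheme* with time step $\Delta t>0$ and an auxiliary parameter $\mu>0$. These enter only through

$$\theta=\mu+\frac1{\Delta t},$$

and the scheme, relation (3.5) of [DS11], reads

$$\theta(X_{j+1}-X_j)+\tfrac12\big(X_jKX_{j+1}+X_{j+1}KX_j\big)=A^tX_{j+1}+X_{j+1}A+Q. \tag{1.4}$$

They choose $\mu$ so that

$$A+A^t<\mu I. \tag{1.5}$$

The quadratic term is treated as in Kahan's method, with which (1.4) coincides when $A=0$. Kahan's method for matrix Riccati equations is discussed in [CMMOQ14, section 3.1].

• For $n=1$, Dubois and Saïdi prove positivity and convergence. For matrices with $K>0$ and $X_0=0$, they state positivity for every $\Delta t$ under (1.5), and convergence to $X_\infty$ under the additional restriction

$$\tfrac12(KX_\infty+X_\infty K)<\theta I \tag{1.6}$$

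([DS11], Propositions 4 and 6). The matrix proofs use the assertion that $KX+XK$ is positive when $K$ and $X$ are. This assertion is false, so both statements have to be re-examined.

Their experiments also show convergence with $\Delta t=100$, where monotonicity is lost ([DS11], figures 11 and 12). This suggests our question: **if the scheme preserves positivity, must its iterates tend to $X_\infty$?** We know of no later analysis of this point.

• In section 2 we characterize the values of $\theta$ for which the scheme preserves positivity, and we give a counterexample to Proposition 4 of [DS11]. In section 3 we prove that $X_\infty$ is locally stable for all these values. We also give three sufficient conditions for convergence, the first of which contains Proposition 6 of [DS11].

In section 4 we answer the question in the negative by constructing a spurious attractor for $n=4$. In the theory of Iserles, Peplow and Stuart [IPS91], spurious solutions bifurcate from a true equilibrium as the step varies. In our example the true equilibrium is exponentially stable for every step, so no such bifurcation takes place.

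## 2) Positivity.

• We set $\varphi_S(U)=S^tU+US$ and

$$M=\tfrac\theta2I-A,\qquad S(X)=M+\tfrac12KX.$$

One step of (1.4), from $X$ to $X'$, is the Lyapunov equation

$$\varphi_{S(X)}(X')=\theta X+Q. \tag{2.1}$$

When $\varphi_{S(X)}$ is invertible we write $X'=\Phi(X)$. A matrix is *positive stable* if all its eigenvalues have positive real part. We use the following classical facts [HJ91].

**Proposition 1. Lyapunov's theorem.**

• If $S$ is a positive stable complex matrix, then $\varphi_S$ is invertible and $\varphi_S^{-1}(Y)=\int_0^\infty e^{-\tau S^t}Ye^{-\tau S}d\tau$. For real $S$, this inverse preserves the relations $Y\ge0$ and $Y>0$.

• If $S$ is real, $U\ge0$ and $\varphi_S(U)>0$, then $S$ is positive stable.

Thus, for $X\ge0$, equation (2.1) has a solution $X'\ge0$ if and only if $S(X)$ is positive stable. The solution is then unique and positive definite.

• The iterates do not change when $A,K,Q,\theta$ are multiplied by the same positive number. The scheme is also invariant under the changes of basis

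$$(X,A,K,Q)\longmapsto(T^tXT,\ T^{-1}AT,\ T^{-1}KT^{-t},\ T^tQT). \tag{2.2}$$

Condition (1.5) is not invariant under (2.2). The following condition is.

**Definition 1. Admissible parameter.**

The number $\theta>0$ is *admissible* if

$$\tfrac\theta2I-A\ \text{ is positive stable and }\ AK+KA^t\le\theta K. \tag{2.3}$$

**Theorem 1. Invariance of the positive cone.**

Equation (2.1) has a solution $X'\ge0$ for every $X\ge0$ if and only if $\theta$ is admissible.

**Proof of Theorem 1.**

The argument is of the type used in inertia theory [OS62]. The inequality in (2.3) means $MK+KM^t\ge0$.

• Let $\theta$ be admissible, let $X\ge0$, and suppose that $v^*S(X)=\beta v^*$ with $v\ne0$ and $\operatorname{Re}\beta\le0$. Then

$$0\ \ge\ 2\operatorname{Re}\beta\;v^*Kv=v^*(MK+KM^t)v+v^*KXKv.$$

Both terms on the right are nonnegative, so $XKv=0$. Hence $v^*M=\beta v^*$, which contradicts (2.3). Therefore $S(X)$ is positive stable.

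• Conversely, suppose that $S(X)$ is positive stable for all $X\ge0$. Then so is $M=S(0)$. If $MK+KM^t\ge0$ fails, there is a real vector $v$ such that $w=M^tv$ satisfies $w^tKv<0$. The matrix $X=-2ww^t/(w^tKv)$ is positive semidefinite, and $S(X)^tv=w+\frac12XKv=0$. This is a contradiction. $\square$

**Remark.**

• If $K>0$ and $AK+KA^t\le\mu K$, then $\theta$ is admissible for every $\Delta t$. In particular, (1.5) is sufficient when $K=I$.

• If $\theta$ is admissible and $Kv=0$, then $v$ lies in the kernel of the semidefinite matrix $\theta K-AK-KA^t$, so $KA^tv=0$. Hence no $\theta$ is admissible when $K$ is singular and $(A,K)$ is controllable.

Positivity can also be lost along the sequence that starts from zero.

**Proposition 2. Loss of positivity from zero initial datum.**

Let $\mu>0$ and $\Delta t>0$ be given. There exist matrices of order four with $K>0$, $Q>0$ and $A+A^t\le0$ having the following property. If $X_0=0$, then $X_1,X_2,X_3$ are positive definite, and the equation for $X_4$ has no positive semidefinite solution.

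**Proof of Proposition 2.**

• Let $b=(0,0,0,1)^t$, $c=(6,0,1,0)^t$ and

$$A=\begin{pmatrix}0&1&0&0\\0&0&1&0\\0&0&0&1\\-6&-6&-7&-1\end{pmatrix},\qquad 
W=\begin{pmatrix}90&54&30&6\\54&57&27&9\\30&27&23&4\\6&9&4&4\end{pmatrix}.$$

We have $A^tW+WA=-2cc^t$. The leading minors of $W$ are $90$, $2214$, $21492$ and $51894$, so $W>0$. Take

$$K=2bb^t+\theta I,\qquad Q=2cc^t+\theta W.$$

Then $X_1=W$ for every $\theta>0$.

• We first continue the recurrence from $X_1=W$ with $\theta=0$. Set $v(s)=(1,s,s^2,s^3)^t$ and $f_j(s)=b^tX_jv(s)$. The matrix $-S(X_j)$ is the companion matrix of

$$p_j(s)=s^4+s^3+7s^2+6s+6+f_j(s),$$

so that $(sI+S(X_j))v(s)=p_j(s)b$. Multiplying (2.1) by $v(-s)^t$ on the left and by $v(s)$ on the right gives

$$p_j(-s)f_{j+1}(s)+p_j(s)f_{j+1}(-s)=2(s^2+6)^2. \tag{2.4}$$

If $S(X_j)$ is positive stable, then $X_{j+1}$ exists, and $p_j(s)$ and $p_j(-s)$ are coprime. In that case (2.4) determines $f_{j+1}$, whose degree is at most three. The last column of $W$ gives $f_1$, and substitution in (2.4) verifies the next two lines:

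$$\begin{aligned}
f_1&=4s^3+4s^2+9s+6,& p_1&=s^4+5s^3+11s^2+15s+12,\\
f_2&=\tfrac14s^3+\tfrac54s^2+\tfrac{12}5s+3,& p_2&=s^4+\tfrac54s^3+\tfrac{33}4s^2+\tfrac{42}5s+9,\\
f_3&=\tfrac{140s^3+175s^2+855s}{267}+4,& p_3&=s^4+\tfrac{407s^3+2044s^2+2457s}{267}+10.
\end{aligned}$$

By the Routh–Hurwitz criterion, a polynomial $s^4+c_3s^3+c_2s^2+c_1s+c_0$ with positive coefficients has all its roots in $\operatorname{Re}s<0$ if and only if $c_1c_2c_3-c_1^2-c_0c_3^2>0$. For $p_1,p_2,p_3$ this quantity equals

$$300,\qquad \frac{801}{400},\qquad -\frac{10123557}{267^3}.$$

• Hence $S(X_1)$ and $S(X_2)$ are positive stable at $\theta=0$, and $X_2,X_3$ depend continuously on $\theta$ near $0$. The three signs persist for small $\theta>0$. For such $\theta$ we have $X_2>0$ and $X_3>0$, while $S(X_3)$ is not positive stable.

Finally, (2.2) with $T=W^{-1/2}$ gives $A+A^t\le0$. Multiplying $A,K,Q,\theta$ by a constant gives the prescribed value of $\theta$. $\square$

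## 3) Stability and convergence.

**Theorem 2. Positivity implies local stability.**

Let $\theta$ be admissible. Then $X_\infty$ is the only matrix $X\ge0$ with $\Phi(\Phi(X))=X$, and all eigenvalues of the derivative $D\Phi(X_\infty)$ have modulus less than one.

**Proof of Theorem 2.**

• Suppose that $\Phi$ exchanges $X$ and $Y$. Subtracting the two relations (1.4) gives $\varphi_{\theta I-A}(Y-X)=0$, so $X=Y$. The fixed points of $\Phi$ in the cone are the semidefinite solutions of (1.3). This proves the first assertion.

• Differentiating (2.1), we find that $E'=D\Phi(X_\infty)E$ satisfies

$$\varphi_{S(X_\infty)}(E')=\theta E-\tfrac12(X_\infty KE+EKX_\infty).$$

Suppose that $E'=E/z$ for a complex matrix $E\ne0$, with $0<|z|\le1$. Then $\varphi_{S_z}(E)=0$, where

$$S_z=\frac{\theta(1-z)}2I-A+\frac{1+z}2KX_\infty.$$

It suffices to show that $S_z$ is positive stable. Let $x=\operatorname{Re}z$. We use a different quadratic form on each half of the disc.

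• If $0\le x\le1$, equation (1.3) gives

$$S_z^*X_\infty+X_\infty S_z=\theta(1-x)X_\infty+Q+xX_\infty KX_\infty>0.$$

Evaluation on an eigenvector of $S_z$ shows that its eigenvalue has positive real part.

• If $-1\le x<0$, condition (2.3) gives

$$S_zK+KS_z^*=(\theta K-AK-KA^t)+\theta|x|K+(1+x)KX_\infty K\ \ge\ \theta|x|K.$$

Let $v^*S_z=\beta v^*$ with $v\neq0$. If $Kv\ne0$, we obtain $2\operatorname{Re}\beta\ge\theta|x|>0$. If $Kv=0$, then $\beta+\theta z/2$ is an eigenvalue of $M$, and again $\operatorname{Re}\beta>0$. $\square$

• We turn to initial data far from $X_\infty$. We write $\rho$ for the spectral radius and $U\circ V=\frac12(UV+VU)$.

**Theorem 3. Convergence when discrete time tends to infinity.**

Let $X_0\ge0$. In each of the following cases the scheme is well defined, $X_j>0$ for $j\ge1$, and $X_j\to X_\infty$ geometrically.

**(i)** For some $c\ge2$, we have $X_0\le cX_\infty$ and $c\,\rho(KX_\infty)\le2\theta$.

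**(ii)** $K>0$ and $KQK+2\theta(AK+KA^t)\le2\theta^2K$.

**(iii)** $K>0$ and $AK=KA^t\le0$, with $\theta>0$ arbitrary.

**Remark.**

• For $X_0=0$, case (i) requires only $\rho(KX_\infty)\le\theta$. This follows from (1.6), by evaluation on a real eigenvector of $KX_\infty$. Thus Proposition 6 of [DS11] is true, and it extends to singular $K$ and to parameters violating (1.5).

The bound $\theta$ cannot be replaced by $\kappa\theta$ with $\kappa>1$. Indeed, for $n=1$, $K=A=1$ and $Q\to0$ we have $X_\infty\to2$, while $X_1<0$ whenever $\theta<2$.

• If the inequality in (ii) holds with $\mu$ in place of $\theta$, it holds for every $\Delta t$.

• Case (iii) contains the square root test of [DS11]. It shows that Kahan's method for $dX/dt=Q-X^2$ converges to $Q^{1/2}$ for every step and every $X_0\ge0$.

• In place of monotonicity we use a relation between the increments $D_j=X_{j+1}-X_j$:

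$$\varphi_{S(X_j)}(D_j)=\theta D_{j-1}-\tfrac12\big(X_jKD_{j-1}+D_{j-1}KX_j\big). \tag{3.1}$$

By (1.4), both sides equal $Q+A^tX_j+X_jA-X_jKX_j$. This is the analogue of the two Rosenbrock forms of Kahan's method [CMMOQ14]. We measure the increments in the local norm of Thompson's metric, a standard tool for Riccati flows (see [GQ14]).

**Lemma 1.**

Let $Y>0$ with $\rho(KY)\le2\theta$, and let $-rY\le U\le rY$. Then

$$-r\theta Y\le\theta U-\tfrac12(YKU+UKY)\le r\theta Y.$$

**Proof of Lemma 1.**

Set $G=\theta I-Y^{1/2}KY^{1/2}$ and $\widetilde U=Y^{-1/2}UY^{-1/2}$. Their spectral norms are at most $\theta$ and $r$ respectively. The middle term equals $Y^{1/2}(G\circ\widetilde U)Y^{1/2}$. $\square$

**Lemma 2.**

Let $(X_j)_{j\ge1}$ be a bounded positive definite solution of (1.4) with $\rho(KX_j)\le2\theta$ for all $j\ge1$. Then $X_j\to X_\infty$ geometrically.

**Proof of Lemma 2.**

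Choose $\nu>0$ such that $\nu X_j\le Q$ for all $j\ge1$. For $j\ge2$, let $r_j$ be the least number such that $\pm D_{j-1}\le r_jX_j$. By (3.1) and Lemma 1,

$$\pm\varphi_{S(X_j)}(D_j)\le r_j\theta X_j\le\frac{r_j\theta}{\theta+\nu}(\theta X_j+Q)=\frac{r_j\theta}{\theta+\nu}\,\varphi_{S(X_j)}(X_{j+1}).$$

By Proposition 1, $S(X_j)$ is positive stable and $\varphi_{S(X_j)}^{-1}$ preserves the order. Hence $r_{j+1}\le r_j\theta/(\theta+\nu)$, and the increments decay geometrically. The limit is a semidefinite solution of (1.3), so it is $X_\infty$. $\square$

**Proof of Theorem 3.**

**(i)** Set $Y=cX_\infty$. Let $0\le X\le Y$ and $U=2X-Y$, so that $-Y\le U\le Y$. Using (1.3), we compute

$$\varphi_{S(X)}(Y)-\theta X-Q=\tfrac12\Big[\theta Y-\theta U+\tfrac12(YKU+UKY)\Big]+(c-1)Q+\Big(\frac12-\frac1c\Big)YKY.$$

The bracket is semidefinite by Lemma 1. Hence $\varphi_{S(X)}(Y)\ge\theta X+Q>0$. By Proposition 1, $S(X)$ is positive stable and $0<\Phi(X)\le Y$. All iterates therefore lie between $0$ and $Y$, so $\rho(KX_j)\le\rho(KY)\le2\theta$. Lemma 2 applies.

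**(ii)** By (2.2) with $T=K^{1/2}$, we may take $K=I$. The hypothesis becomes $Q\le2\theta(\theta I-A-A^t)$, so $\theta$ is admissible. For every real $\tau$ and every $X\ge0$,

$$\varphi_{S(X)}\big(\Phi(X)-\tau I\big)=(\theta-\tau)X+Q-\tau(\theta I-A-A^t). \tag{3.2}$$

The choice $\tau=2\theta$ gives $X_j\le2\theta I$ for $j\ge1$. Lemma 2 applies again.

**(iii)** With the same normalization, $A$ is symmetric and $A\le0$, so every $\theta$ is admissible. Apply (3.2) with $\tau$ small and positive, and then with $\tau$ large. We obtain constants such that $0<\tau_0I\le X_j\le\tau_1I$ for $j\ge1$. Relation (3.1) becomes

$$(\theta I-A)\circ(D_j-D_{j-1})+(X_j-A)\circ(D_j+D_{j-1})=0. \tag{3.3}$$

Set $e_j=\operatorname{tr}\big((\theta I-A)D_j^2\big)\ge0$. Multiplying (3.3) by $D_j+D_{j-1}$ and taking the trace gives

$$e_j-e_{j-1}\le-\tau_0\operatorname{tr}\big((D_j+D_{j-1})^2\big).$$

Hence $D_j+D_{j-1}\to0$. By (3.3) we also have $D_j-D_{j-1}\to0$, so $D_j\to0$. Every cluster point of $(X_j)$ therefore solves (1.3), and $X_j\to X_\infty$. The convergence is geometric by Theorem 2. $\square$

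## 4) Spurious attractor.

• We now show that the symmetry assumption in Theorem 3 (iii) cannot be dropped. The system consists of two damped oscillators, one slow and one fast. They turn in opposite directions and are weakly coupled by the cost. In blocks of order two, set

$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad N_0=\frac{\alpha\eta^2}2I+J,\qquad N_1=\frac12I-J,$$

$$K=\begin{pmatrix}I&0\\0&I\end{pmatrix},\qquad A=-\begin{pmatrix}\varepsilon N_0&0\\0&N_1\end{pmatrix},\qquad Q=\begin{pmatrix}I&\eta I\\\eta I&\frac34I\end{pmatrix}. \tag{4.1}$$

The constant $\alpha>0$ is given by

$$\alpha=\frac{480}{49\,H(7,7/5)},\qquad H(x,y)=\big((x+y)^2-1\big)^2+4(1+xy)^2. \tag{4.2}$$

For $\varepsilon>0$ and small $\eta>0$, we have $Q>0$ and $A+A^t<0$. Thus (1.5) holds for every $\mu>0$, and every $\theta>0$ is admissible. Theorems 1 and 2 apply for every time step.

**Theorem 4. Existence of a spurious attractor.**

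Consider the data (4.1). Fix $\eta>0$ sufficiently small, and then $\varepsilon>0$ sufficiently small. There is $\theta_0>0$ such that the following holds for each $0<\theta<\theta_0$.

• The map $\Phi$ exchanges two disjoint closed curves $\Gamma$ and $\Gamma'$ of positive definite matrices.

• The curve $\Gamma$ has a compact neighbourhood $\mathcal V$ in the open cone of positive definite matrices such that $\operatorname{dist}(X_{2j},\Gamma)\to0$ for every $X_0\in\mathcal V$.

• For $X_0\in\mathcal V$, the upper left block $U_j$ of $X_j$ satisfies

$$U_{2j}>5I,\qquad U_{2j+1}<\tfrac15I\qquad\text{for all }j\ge0. \tag{4.3}$$

Property (4.3) persists, with the same $\mathcal V$, for all data $(A,K,Q)$ sufficiently close to (4.1).

**Remark.**

• Multiplying $A,K,Q$ by a constant, we obtain such an example for any prescribed $\mu$ and $\Delta t$.

• The proof starts from $\theta=\varepsilon=0$, where the scheme has a three-dimensional family of orbits of period two. For small $\varepsilon$ the iterates drift along this family. We compute the drift and show that, up to rotations, it has a stable equilibrium.

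• Until the proof of the theorem we take $\theta=0$. The scheme is then

$$X\circ X'-A^tX'-X'A=Q. \tag{4.4}$$

It defines a smooth map $\Phi$ near each $X>0$, for $\varepsilon$ near $0$. We write $F_\varepsilon=\Phi^2$ for its second iterate. Conjugation by $\operatorname{diag}(e^{\tau J},e^{\tau J})$ fixes $A,K,Q$, so it commutes with $\Phi$. We call these conjugations *rotations*. For symmetric $U$ of order two,

$$[J,U]=JU-UJ=\begin{pmatrix}-2U_{12}&U_{11}-U_{22}\\U_{11}-U_{22}&2U_{12}\end{pmatrix}. \tag{4.5}$$

We parametrize positive diagonal matrices by

$$U(\sigma,\delta)=\operatorname{diag}(u_1,u_2),\qquad u_1=e^{\sigma+\delta},\quad u_2=e^{\sigma-\delta}.$$

Define $\sigma_*,\delta_*>0$ by $\cosh\sigma_*=7$ and $\cosh\delta_*=7/5$, and set $U_*=U(\sigma_*,\delta_*)$. Its eigenvalues $(7+4\sqrt3)(7\pm2\sqrt6)/5$ are distinct and greater than $5$.

**Lemma 3.**

Let $\varepsilon=0$. For symmetric $U$ near $U_*$ and $\eta$ near $0$, there are smooth functions $V,Z,P$ of $(U,\eta)$ such that $\Phi$ exchanges the positive definite matrices

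$$X(U)=\begin{pmatrix}U&Z\\Z^t&P\end{pmatrix},\qquad Y(U)=\begin{pmatrix}V&Z\\Z^t&P\end{pmatrix}.$$

These functions commute with small rotations and equal $U^{-1},0,\frac12I$ at $\eta=0$. The functions $V,P$ are even in $\eta$, and $Z$ is odd.

The matrices $X(U)$ form a three-dimensional manifold $\mathcal M$ of fixed points of $F_0$. At each of them, the seven eigenvalues of $DF_0$ transverse to $\mathcal M$ have modulus less than one.

**Proof of Lemma 3.**

• Both steps (4.4) reduce to the same system:

$$\begin{aligned}
&U\circ V+ZZ^t=I,\\
&\tfrac12(U+V)Z+Z(P+N_1)=\eta I,\\
&Z^tZ+P^2+\varphi_{N_1}(P)=\tfrac34I.
\end{aligned} \tag{4.6}$$

At $\eta=0$ it has the solution $(V,Z,P)=(U^{-1},0,\frac12I)$. Its derivative in $(V,Z,P)$ there is block diagonal, with blocks

$$E\mapsto U\circ E,\qquad E\mapsto\tfrac12(U+U^{-1})E+E(I-J),\qquad E\mapsto E+\varphi_{N_1}(E).$$

Each block is coercive for the Frobenius inner product, so the implicit function theorem applies. Equivariance and parity follow from uniqueness.

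• By continuity, it suffices to examine the spectrum at $\eta=0$ and $U=U_*$. There the linearization of (4.4) acts separately on the three blocks.

On the upper left block, $\Phi$ acts by $U\mapsto U^{-1}$, so $DF_0$ is the identity.

On the lower right block, one linearized step is $-(\mathrm{Id}+2\varphi_{N_1})^{-1}$. Since $\varphi_{N_1}$ is the identity plus a skew-adjoint map, this has norm at most $1/3$.

On row $k$ of the upper right block, the first linearized step $z\mapsto z'$ is given by

$$z'\big((u_k+\tfrac32)I-2J\big)=-(u_k^{-1}+\tfrac12)\,z.$$

The second step is the same with $u_k$ and $u_k^{-1}$ exchanged. The two steps multiply the norm of the row by

$$\frac{(u_k+\frac12)(u_k^{-1}+\frac12)}{|u_k+\frac32-2i|\;|u_k^{-1}+\frac32-2i|}<1.\qquad\square$$

• By Lemma 3, at each point of $\mathcal M$ the tangent space and the range of $DF_0-\mathrm{Id}$ are complementary. The *drift* is the vector field on $\mathcal M$ obtained by projecting $\partial_\varepsilon F_\varepsilon|_{\varepsilon=0}$ onto the tangent space, along this range. A dot denotes differentiation along the drift. At $U=U(\sigma,\delta)$ we write

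$$\dot U=\operatorname{diag}\big(u_1(\dot\sigma+\dot\delta),\,u_2(\dot\sigma-\dot\delta)\big)+\Omega\,[J,U]. \tag{4.7}$$

**Lemma 4.**

With $x=\cosh\sigma$ and $y=\cosh\delta$, we have

$$\dot\sigma=2\eta^2y\sinh\sigma\,(g_1-\alpha)+O(\eta^4),\qquad \dot\delta=2\eta^2x\sinh\delta\,(g_2-\alpha)+O(\eta^4), \tag{4.8}$$

where

$$g_1=\frac{4x(y^2-1)}{y^3H(x,y)},\qquad g_2=\frac{2(x^2-1)}{xy\,H(x,y)}.$$

The remainders are $O(\eta^4)$ in the $C^1$ norm near $(\sigma_*,\delta_*)$.

**Proof of Lemma 4.**

• Subtract two consecutive relations (4.4) and keep the upper left block:

$$\big[X_1\circ(X_2-X_0)\big]_{\text{upper left}}=-\varepsilon\,\varphi_{N_0}(U_2-U_1). \tag{4.9}$$

Let $\ell(E)$ be the upper left block of $Y(U)\circ E$. We differentiate (4.9) at $X_0=X(U)$ and $\varepsilon=0$, where $X_2=X_0$ and $X_1=Y(U)$. The derivative in $X_0$ shows that $\ell$ vanishes on the range of $DF_0-\mathrm{Id}$. The derivative in $\varepsilon$ gives $\ell(\partial_\varepsilon F_\varepsilon)=-\varphi_{N_0}(U-V)$.

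Hence $\ell$ takes this last value on the drift. With $C=ZZ^t$, this reads

$$V\circ\dot U+\tfrac12\dot C=[J,U-V]-\alpha\eta^2(U-V). \tag{4.10}$$

• Relation (4.10) is a linear system for $(\dot\sigma,\dot\delta,\Omega)$. Its coefficients are smooth in $(\sigma,\delta,\eta)$ and even in $\eta$. At $\eta=0$ it reduces to

$$\dot\sigma\pm\dot\delta=0,\qquad 2\Omega\cosh\delta\sinh\delta=4\cosh\sigma\sinh\delta.$$

This system is invertible because $\delta\ne0$. For small $\eta$ the solution is therefore smooth and even in $\eta$, and

$$\dot\sigma=O(\eta^2),\qquad\dot\delta=O(\eta^2),\qquad\Omega=\frac{2x}y+O(\eta^2). \tag{4.11}$$

Smoothness also gives the $C^1$ bounds on the remainders below.

• Set $b_k=1+\frac12(u_k+u_k^{-1})$. By the second equation of (4.6), the rows of $Z$ are, up to $O(\eta^3)$,

$$\eta\,\frac{(b_1,\,-1)}{b_1^2+1}\qquad\text{and}\qquad\eta\,\frac{(1,\,b_2)}{b_2^2+1}.$$

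We have

$$b_1-b_2=2\sinh\sigma\sinh\delta,\qquad b_1+b_2=2(1+xy),\qquad b_1b_2=(x+y)^2.$$

In particular $(b_1^2+1)(b_2^2+1)=H(x,y)$. Using also the first equation of (4.6), we obtain

$$C_{12}=\frac{2\eta^2\sinh\sigma\sinh\delta}{H(x,y)}+O(\eta^4),\qquad V_{12}=-\frac{e^{-\sigma}}y\,C_{12}. \tag{4.12}$$

• Since $C=O(\eta^2)$, equivariance and (4.11) give $\dot C=\Omega[J,C]+O(\eta^4)$. By (4.5), the two diagonal entries of (4.10) are, up to $O(\eta^4)$,

$$\dot\sigma\pm\dot\delta+\Omega(u_1-u_2)V_{12}\mp\Omega C_{12}=\pm2V_{12}-2\alpha\eta^2\sinh(\sigma\pm\delta).$$

Taking the half sum and the half difference, we find to the same order

$$\dot\sigma=\frac{4x\sinh\delta}{y^2}\,C_{12}-2\alpha\eta^2y\sinh\sigma,\qquad 
\dot\delta=\frac{2\sinh\sigma}y\,C_{12}-2\alpha\eta^2x\sinh\delta.$$

Substitution of (4.12) gives (4.8). $\square$

**Lemma 5.**

For small $\eta>0$, the planar field $(\dot\sigma,\dot\delta)$ has a zero at which both eigenvalues of its Jacobian have negative real part. This zero tends to $(\sigma_*,\delta_*)$ as $\eta\to0$.

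**Proof of Lemma 5.**

At $(x,y)=(7,7/5)$ we have $Hg_1=Hg_2=480/49$, so $g_1=g_2=\alpha$ by (4.2). At this point the following values are exact:

$$H=5305.1536,\qquad x\,\partial_xH=17207.232,\qquad y\,\partial_yH=4118.8224.$$

Thus $h_1=x\,\partial_xH/H>3$ and $0<h_2=y\,\partial_yH/H<1$. The Jacobian of $(\log g_1,\log g_2)$ with respect to $(\log x,\log y)$ is

$$\begin{pmatrix}1-h_1&\frac{13}{12}-h_2\\[2pt] \frac{25}{24}-h_1&-1-h_2\end{pmatrix},\qquad\text{with signs}\quad\begin{pmatrix}-&+\\-&-\end{pmatrix}.$$

By (4.8), the field $\eta^{-2}(\dot\sigma,\dot\delta)$ has a $C^1$ limit as $\eta\to0$, and this limit vanishes at $(\sigma_*,\delta_*)$. Its Jacobian there is the above matrix multiplied on both sides by positive diagonal matrices. It has the same signs, hence a negative trace and a positive determinant. The implicit function theorem completes the proof. $\square$

• The last lemma is a discrete form of a standard principle of singular perturbation theory (see [Fe79] for flows). We include its proof.

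**Lemma 6.**

Let $G_\varepsilon$ be a smooth family of local maps of $\mathbb R^d$. Suppose that $G_0$ fixes every point of a submanifold $\mathcal N$, and that the eigenvalues of $DG_0$ transverse to $\mathcal N$ have modulus less than one. Define the drift $v$ on $\mathcal N$ as above. Suppose that $v(\xi_*)=0$ and that the eigenvalues of $Dv(\xi_*)$ have negative real part.

Then, for small $\varepsilon>0$, the map $G_\varepsilon$ has a fixed point at distance $O(\varepsilon)$ from $\xi_*$, at which $\rho(DG_\varepsilon)<1$.

**Proof of Lemma 6.**

• Choose coordinates $(\xi,\zeta)$ in which $\mathcal N=\{\zeta=0\}$ and the $\zeta$-directions span the range of $DG_0-\mathrm{Id}$ along $\mathcal N$. Set $\zeta=\varepsilon z$. By Taylor's formula, the map becomes

$$(\xi,z)\longmapsto\big(\xi+\varepsilon v(\xi)+\varepsilon^2r_1,\ \ L(\xi)z+w(\xi)+\varepsilon r_2\big).$$

Here $\rho(L(\xi))<1$, and $r_1,r_2$ are smooth in $(\xi,z,\varepsilon)$. The fixed point equations are

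$$v+\varepsilon r_1=0,\qquad(L-I)z+w+\varepsilon r_2=0.$$

At $\varepsilon=0$ they have a solution with $\xi=\xi_*$, where their Jacobian is block triangular and invertible. The implicit function theorem gives the fixed point.

• At this point the derivative of the map is

$$\begin{pmatrix}I+\varepsilon Dv(\xi_*)+O(\varepsilon^2)&O(\varepsilon^2)\\O(1)&L(\xi_*)+O(\varepsilon)\end{pmatrix}.$$

Choose norms and $\gamma>0$ such that $\|L(\xi_*)\|\le1-\gamma$ and $\|I+\varepsilon Dv(\xi_*)\|\le1-\gamma\varepsilon$ for small $\varepsilon>0$. For the norm $|\xi|+\varepsilon^{3/2}|z|$, the derivative has norm at most

$$\max\big(1-\gamma\varepsilon+O(\varepsilon^{3/2}),\ 1-\gamma+O(\varepsilon^{1/2})\big)<1.\qquad\square$$

**Proof of Theorem 4.**

• Fix $\eta>0$ small enough for Lemmas 3 to 5, and let $\bar X\in\mathcal M$ correspond to the zero given by Lemma 5. Since $U_*>5I$, we may suppose that $U>5I$ and $V<\frac15I$ at this point.

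• We factor out the rotations. Let $\Sigma$ be the hyperplane of symmetric matrices whose upper left block is diagonal. The rotation orbit of $\bar X$ is transverse to $\Sigma$, by (4.5) and because $u_1\ne u_2$. Hence each $X$ near $\bar X$ is brought by a unique small rotation to a point $\pi(X)\in\Sigma$, and $\pi$ is a smooth submersion.

Define $G_\varepsilon(X)=\pi(F_\varepsilon(X))$ on $\Sigma$. By equivariance,

$$\pi(F_\varepsilon(X))=G_\varepsilon(\pi(X)). \tag{4.13}$$

The map $G_0$ fixes the surface $\mathcal N=\mathcal M\cap\Sigma$, on which $(\sigma,\delta)$ are coordinates. Along $\mathcal N$, the kernel of $D\pi$ is the direction of rotation, which is tangent to $\mathcal M$. Differentiating (4.13) in $X$ and in $\varepsilon$ therefore shows that the transverse eigenvalues of $DG_0$ are those of Lemma 3, and that the drift of $G_\varepsilon$ is $(\dot\sigma,\dot\delta)$.

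• By Lemmas 5 and 6, for small $\varepsilon>0$ the map $G_\varepsilon$ has a fixed point near $\bar X$ at which its derivative has spectral radius less than one. Fix such an $\varepsilon$.

We now restore $\theta$. The map $\Phi$ depends smoothly on $\theta$ and still commutes with rotations, so the same construction gives a map $G_{\varepsilon,\theta}$. By the implicit function theorem, the attracting fixed point persists for $0<\theta<\theta_0$.

• Let $\Gamma$ be the orbit of this fixed point under all rotations. It is a closed curve on which $\Phi^2$ acts by a rotation. Set $\Gamma'=\Phi(\Gamma)$.

In a suitable norm, $G_{\varepsilon,\theta}$ is a strict contraction of a small closed ball of $\Sigma$ centred at the fixed point. Let $\mathcal V$ be the union of all rotated copies of this ball. It is a compact neighbourhood of $\Gamma$. By equivariance, $\Gamma$ attracts $\mathcal V$ under $\Phi^2$, and

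$$\Phi^2(\mathcal V)\subset\operatorname{int}\mathcal V. \tag{4.14}$$

• Take $\varepsilon$, $\theta_0$ and the ball small enough. Then $\mathcal V$ consists of positive definite matrices, and the upper left block is greater than $5I$ on $\mathcal V$ and less than $\frac15I$ on $\Phi(\mathcal V)$. This proves (4.3) and shows that $\Gamma\cap\Gamma'=\emptyset$.

Since $\mathcal V$ is compact, these strict inequalities and the inclusion (4.14) persist under all small perturbations of $(A,K,Q)$. Hence so does (4.3). $\square$

## 5) Conclusion.

• Under assumption (1.2), the homographic scheme preserves the positive cone exactly when (2.3) holds. This condition makes the solution of the algebraic Riccati equation locally stable, with no further restriction on the time step. It also excludes other fixed points and orbits of period two in the cone.

Condition (2.3) does not ensure convergence. In dimension four, the iterates oscillate forever for an open set of problems and initial data, although the solution of the differential equation tends to $X_\infty$. When $K>0$, the choice of $\mu$ given by Theorem 3 (ii) prevents this for all time steps and all semidefinite initial data.

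• We have not estimated the thresholds on $\eta$, $\varepsilon$ and $\theta$ in Theorem 4. We also leave open whether convergence can fail, for admissible $\theta$, in dimension two or three, or from the particular datum $X_0=0$.

## 6) References.

[CMMOQ14] E. Celledoni, R.I. McLachlan, D.I. McLaren, B. Owren, G.R.W. Quispel. Integrability properties of Kahan's method, *J. Phys. A*, vol. 47, 365202, 2014; arXiv:1405.3740.

[DE94] L. Dieci, T. Eirola. Positive definiteness in the numerical solution of Riccati differential equations, *Numer. Math.*, vol. 67, p. 303-313, 1994.

[DE96] L. Dieci, T. Eirola. Preserving monotonicity in the numerical solution of Riccati differential equations, *Numer. Math.*, vol. 74, p. 35-47, 1996.

[DS2k] F. Dubois, A. Saïdi. Unconditionally stable scheme for Riccati equation, *ESAIM: Proceedings*, vol. 8, p. 39-52, 2000; arXiv:1101.4142.

[DS11] F. Dubois, A. Saïdi. Homographic scheme for Riccati equation, report CNAM-IAT 338-2K, 2000, edition of 2011; arXiv:1101.2060.

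[Fe79] N. Fenichel. Geometric singular perturbation theory for ordinary differential equations, *J. Differential Equations*, vol. 31, p. 53-98, 1979.

[GQ14] S. Gaubert, Z. Qu. The contraction rate in Thompson's part metric of order-preserving flows on a cone – application to generalized Riccati equations, *J. Differential Equations*, vol. 256, 2014; arXiv:1206.0448.

[HJ91] R.A. Horn, C.R. Johnson. *Topics in Matrix Analysis*, Cambridge University Press, 1991.

[IPS91] A. Iserles, A.T. Peplow, A.M. Stuart. A unified approach to spurious solutions introduced by time discretisation. Part I: basic theory, *SIAM J. Numer. Anal.*, vol. 28, p. 1723-1751, 1991.

[KS72] H. Kwakernaak, R. Sivan. *Linear Optimal Control Systems*, Wiley, 1972.

[OS62] A. Ostrowski, H. Schneider. Some theorems on the inertia of general matrices, *J. Math. Anal. Appl.*, vol. 4, p. 72-84, 1962.
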